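# Kullback-Leibler Mean Field Control in Finite Populations: Horizon-Free Bounds by Necklace Splitting

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kullback-Leibler Quadratic (KLQ) control assigns a randomized policy to each of $N$ agents. If they randomize independently, their total output typically misses its mean by order $\sqrt N$. This paper shows that coordination removes almost all of this error in event triggered models, where the decisions determine the state. The agents may all differ, and the horizon is arbitrary. There are three conclusions. 1. Suppose that each agent can move between its reachable states in a bounded number of steps, and that nonzero nominal transition probabilities are bounded below. Then any mean field solution can be realized, in polynomial time, with error $O(\log N)$ at every step and additional divergence $O(\log N)$ per step for the whole population. A realization with time-averaged error $O(1)$ also exists. 2. For thermostats with equal power ratings, no leakage, bounded deadbands, and log-concave switching rules bounded away from zero, every integer reference that is feasible in the mean field model can be tracked exactly. The additional divergence is at most $\frac12\log N+O(1)$ per step. 3. The order $\log N$ of the divergence cannot be improved, nor can the constant $\frac12$.**

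## I. Introduction

This paper asks how much of a mean field optimal solution a finite population can achieve. The setting is KLQ control [1], [2].

There are $N$ agents and a horizon $K$. Agent $i$ has a nominal pmf $p_i^\circ$ on trajectories, and output $g^i_k$ at step $k$. For pmfs $p_1,\dots,p_N$, denote

$$\mathcal D=\sum_{i=1}^N D(p_i\|p_i^\circ),\qquad y_k=\sum_{i=1}^N\langle p_i,g^i_k\rangle, \tag{1}$$

where $D$ is KL divergence. Given a reference $r\in\mathbb R^K$ and $\kappa>0$, the mean field problem is

$$J^*=\min_{p_1,\dots,p_N}\Big\{\frac{\mathcal D}{N}+\frac\kappa2\Big\|\frac yN-r\Big\|^2\Big\}. \tag{2}$$

It penalizes the error of the *mean* output. A finite population is judged by its *realized* output $Y_k=\sum_ig_k^i$, which leads to

$$J_N^*=\min_Q\Big\{\frac{D(Q\|P^\circ)}N+\frac\kappa2\,\mathsf E_Q\Big\|\frac YN-r\Big\|^2\Big\}. \tag{3}$$

Here $P^\circ=p_1^\circ\times\cdots\times p_N^\circ$, and $Q$ ranges over joint pmfs. The value $\kappa=\infty$ stands for the constraint $y=Nr$ in (2), and $Y=Nr$ a.s. in (3).

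Independent use of the optimizer of (2) can exceed $J^*$ by order $\kappa K/N$ in (3). This guarantee is weakest when accurate tracking is wanted.

**Application to load control** Bušić, Meyn and Cammardella [1] sample a thermostatically controlled load (TCL) when its temperature reaches prescribed thresholds. The sampled state is then a function of past decisions, whatever the disturbances. They use this to simplify the computation of the optimizer of (2).

Their model has a further consequence: a state trajectory is a *plan*, which can be drawn in advance. Every $Q$ supported on plans can therefore be implemented without real-time communication. Plans can also be cut and spliced, and all of the results below rest on this.

**Contributions and organization** Sec. II gives the model, and Sec. III the results. Under the reachability and positivity assumptions (A1) and (A2), Theorem 3.1 provides a joint pmf with

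$$\max_k|Y_k-y_k|=O(\log N)\ \text{ a.s.},\qquad D(Q\|P^\circ)\le\mathcal D+O(K\log N). \tag{4}$$

The constants do not depend on $K$ or on the $p_i$. In particular, the controlled chains need not mix, and $y$ may lie on the boundary of the feasible set. For thermostats satisfying (A3), Theorem 3.3 gives exact tracking with the sharp leading constant.

Sec. IV contains the proofs and a matching lower bound on the divergence. The method is to simulate many copies of the population and halve them repeatedly. The Borsuk–Ulam theorem shows that $K$ splices in total suffice for each halving, however many agents there are. The estimate behind the constant $\frac12$ is in the Appendix.

**Literature review** The classical route from a convex relaxation to a finite population is the Shapley–Folkman lemma [3], used for power systems in [4], [5]; see [6] for randomized refinements. It leaves up to $K$ agents undecided, giving error of order $\min(N,K)$ per step. Vector balancing [7] improves this to about $\sqrt{\min(N,K)}$, and recent developments include [8], [9]. No method that treats an agent as an arbitrary set of vectors can do better (see Sec. II). For heterogeneous weakly coupled MDPs with random transitions, a gap of $O(1/\sqrt N)$ per agent is obtained in [10].

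Theorem 3.3 bounds a coefficient of a generating polynomial from below. The closest results are the capacity inequalities of Gurvits [11] and Brändén, Leake and Pak [12]. Through the theory of Lorentzian polynomials [13], these apply to loads without hysteresis. Hysteresis violates their hypothesis: a switching weight $q$ over two steps gives $1+qz_1+qz_2+z_1z_2$, which is not log-concave for small $q$.

Several tools are borrowed. Bisection with few cuts is due to Hobby and Rice [14]; see [15] for necklaces. Repeated halving appears in discrepancy theory [16], and Csikvári [17] used doubling to prove coefficient inequalities. Lemma 4.2 (ii) adapts the iterated rounding of Beck and Fiala [18] and Alon and Graur [19], with an added step that spreads the cuts over time.

## II. Event Triggered Populations

Agent $i$ has a finite state space and a fixed initial state. Its nominal pmf is Markovian, and may be time-varying. A *plan* is a trajectory with positive nominal probability. We allow vector outputs $g_k^i=g_k^i(x_{k-1},x_k)\in[0,1]^d$, with $d=1$ in (2) and (3).

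The assumptions, common to all agents, are:

(A1) *Positivity*: every nonzero nominal transition probability is at least $q>0$.

(A2) *Reachability*: there is $\ell\ge1$ such that, if some plan visits $x$ at time $k$ and some plan visits $x'$ at time $k+\ell$, then a single plan does both.

Every irreducible finite chain satisfies these for some $q$ and $\ell$, even if it is periodic. Leakage, lockout and unequal power ratings are thus allowed.

In the semi-Markov model of [1], the output is the conditional mean of the energy used in the $k$th sampling interval. The results concern this output. They do not remove fluctuations caused by random sampling times.

Assumption (A2) cannot be dropped. Let $N=K$ be the order of a Hadamard matrix $\mathsf H$, and give agent $i$ just two equally likely plans, with outputs $(1\pm\mathsf H_{ik})/2$. Every choice of plans then has root mean square error $\sqrt N/2$.

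For exact tracking we use a more specific model. A plan is a sequence of power modes $u\in\{0,1\}^K$, with $u_0$ given, and $g_k=u_k$. Put $c_k=u_1+\dots+u_k$. With constant heating and cooling rates, the temperature at step $k$ is an affine function of $c_k$.

(A3) *Thermostat model*: each nominal pmf has the form

$$p^\circ(u)\propto\prod_{k=1}^K\psi_k(c_k)\,w_k(c_{k-1},u_{k-1},u_k). \tag{5}$$

The function $\psi_k\ge0$ is log-concave on its support $I_k$, an integer interval with at most $S+1$ points, where $S\ge1$ and $I_0=\{0\}$. The function $w_k$ takes values in $[q,1]$. For each $a,b\in\{0,1\}$, $w_k(\cdot,a,b)$ is log-concave on $\{c\in I_{k-1}:c+b\in I_k\}$.

The functions may differ between agents. The interval $I_k$ is the deadband, and $w_k$ models hysteresis. An example is a load that moves one threshold per step and switches with probability $e^{-\gamma j}$, where $j$ is the number of steps to the edge that it is approaching.

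## III. Optimal Control

Throughout, $p_1,\dots,p_N$ are arbitrary pmfs on plans, and $\mathcal D$ and $y$ are given by (1). The letter $C$ denotes universal constants, and $L=\log(2\min(N,K))$.

### A. Realization of a mean field solution

**Theorem 3.1:** Suppose that (A1) and (A2) hold.

(i) There is a joint pmf $Q$ such that

$$\frac1K\sum_{k=1}^K\|Y_k-y_k\|_\infty\le(2\ell+1)d\quad\text{a.s.},$$

$$D(Q\|P^\circ)\le\mathcal D+dK\big(\log N+4\ell\log\tfrac1q+4\big).$$

(ii) There is a joint pmf $Q$ such that

$$\max_k\|Y_k-y_k\|_\infty\le Cd\ell L\quad\text{a.s.},$$

$$D(Q\|P^\circ)\le\mathcal D+CdK\big(\log 2N+\ell L\log\tfrac1q\big).$$

On average, a sample from the pmf in (ii) requires $O(N\log(2dKN))$ draws from each $p_i$, and a number of arithmetic operations polynomial in $N$, $K$, $d$ and the numbers of states.

The error bounds do not involve $q$, so they also give a dynamic form of the Shapley–Folkman lemma. Under (A2), each convex combination of aggregate output trajectories is within $Cd\ell L$, at every step, of an attainable one. One output coordinate may be a stage cost, so this applies to scheduling problems without regularization.

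### B. The KLQ objective

Let $y^*$ be the mean output of the optimizer of (2), and let $\lambda^*=\kappa(r-y^*/N)$ be its Lagrange multiplier.

**Proposition 3.2:** Suppose that (A1) and (A2) hold, with $d=1$ and $\kappa<\infty$. Then, with $\delta=C\ell L/N$,

$$0\le J_N^*-J^*\le\frac{CK}N\big(\log2N+\ell L\log\tfrac1q\big)+\|\lambda^*\|_1\delta+\tfrac12\kappa K\delta^2. \tag{6}$$

If every $r'$ with $\|r'-r\|_\infty\le\varsigma$ is an attainable value of $y/N$, then $\|\lambda^*\|_1\le K\varsigma^{-1}\log\frac1q$ for every $\kappa$.

*Proof* Replace a joint pmf by its marginals. Superadditivity of divergence and Jensen's inequality give $J^*\le J_N^*$. For the upper bound, apply Theorem 3.1 (ii) to the optimizer of (2) and expand the square.

That optimizer also minimizes $\mathcal D/N-\lambda^*\cdot(y/N-r)$, and the minimum is non-negative. Evaluate at pmfs with $y/N=r+\varsigma\operatorname{sign}(\lambda^*)$, and use $\mathcal D/N\le K\log\frac1q$. ∎

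For fixed $\ell,q,\varsigma$, the gap is therefore $O(K\log N/N)$ for all $\kappa\le N/\log N$ and all horizons.

### C. Exact tracking

For thermostats no margin of feasibility is needed. Define

$$\Pi=K\min\Big\{\log N+CS\log\tfrac2q,\ \ \tfrac12\log N+C_{S,q}\Big\},$$

where $C_{S,q}$ depends only on $S$ and $q$. The value of $C_{S,q}$ given by the proof is exponential in $S$.

**Theorem 3.3:** Under (A3) there is a joint pmf $Q$ such that

$$\mathsf E_Q[Y]=y,\qquad Y_k\in\{\lfloor y_k\rfloor,\lceil y_k\rceil\}\ \text{ a.s. for all }k,\qquad D(Q\|P^\circ)\le\mathcal D+\Pi .$$

Consequently:

(i) For $\kappa<\infty$ and any $r$, $\ 0\le J_N^*-J^*\le\Pi/N+\kappa K/(8N^2)$.

(ii) If $\kappa=\infty$, $Nr\in\mathbb Z^K$, and (2) is feasible, then (3) is feasible and $0\le J_N^*-J^*\le\Pi/N$.

Taking $p_i=p_i^\circ$ gives a lower bound of local limit type. If $\mathsf E_{P^\circ}[Y]$ is an integer vector, then independent thermostats match it at all $K$ steps with probability at least $e^{-KC_{S,q}}N^{-K/2}$. No relation between $K$ and $N$ is required.

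## IV. Monte-Carlo Halving

### A. The recursion

An *$m$-population* consists of $m$ plans for each agent. Its nominal pmf is the product $P_m^\circ$, and its total output is $Y^{(m)}$. A $2m$-population is arranged in $n=mN$ pairs, with both plans in a pair belonging to the same agent.

A *splitting rule* is a possibly randomized map that replaces these pairs by new pairs of plans. The first members and the second members form two $m$-populations, called the *children*. The rule has *loss* $\mathcal L(n)\ge0$ if, for every input distribution, it increases the divergence from $P^\circ_{2m}$ by at most $\mathcal L(n)$.

Fix $M$, a power of two.

**1. Generate data.** Draw $M$ independent plans from each $p_i$.

**2. Halve.** For $m=M/2,M/4,\dots,1$, apply the splitting rule and keep one child, chosen by a fair coin.

Let $Q_m$ be the distribution of the $m$-population. The output errors telescope:

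$$Y^{(1)}-\frac1MY^{(M)}=\sum_{m=1,2,4,\dots,M/2}\frac1m\Big(Y^{(m)}-\frac12Y^{(2m)}\Big). \tag{7}$$

The losses are discounted in the same way.

**Lemma 4.1:** For any initial distribution $Q_M$ on plans,

$$D(Q_1\|P^\circ)\le\frac1MD(Q_M\|P_M^\circ)+\sum_{j\ge0}2^{-j-1}\mathcal L(2^jN). \tag{8}$$

A deterministic rule has loss $A+B$ if it multiplies the nominal probability of each input by at least $e^{-A}$, and each output has at most $e^B$ preimages.

*Proof* By superadditivity, the divergences of the two children sum to at most their joint divergence. Convexity then gives

$$D(Q_m\|P_m^\circ)\le\tfrac12\big[D(Q_{2m}\|P^\circ_{2m})+\mathcal L(mN)\big],$$

and (8) follows by iteration. For the second claim, write $D(Q\|P)=-H(Q)-\mathsf E_Q[\log P]$, with $H$ the entropy. The first term increases by at most $B$, and the second by at most $A$. ∎

With Step 1 as stated, the first term on the right of (8) equals $\mathcal D$.

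### B. Splitting with few cuts

A sign array $\sigma\in\{\pm1\}^{n\times K}$ has a *cut* at $(i,k)$ if $k\ge2$ and $\sigma_k^i\ne\sigma^i_{k-1}$. Given vectors $a_k^i\in[-1,1]^d$, its *imbalance* at time $k$ is $b_k=\|\sum_i\sigma^i_ka^i_k\|_\infty$.

**Lemma 4.2:** An array $\sigma$ can be assigned to each $a$ in either of the following ways.

(i) There are at most $dK$ cuts in total, and $\sum_kb_k\le dK$. As $a$ varies, at most $2(e(n+1))^{dK}$ arrays are used.

(ii) At each time $k$ there are at most $Cd\log(2\min(n,K))$ cuts, and $b_k\le d$. At most $(2n)^{CdK}$ arrays are used, and $\sigma$ is computed in polynomially many arithmetic operations.

*Proof* (i) The Hobby–Rice theorem [14] states that, for any $h$ integrable functions on an interval, there is a $\pm1$-valued step function with at most $h$ jumps that is orthogonal to all of them.

Lay the cells $(i,k)$ along $[0,nK]$, row after row, each with unit length. For each time $k$ and each output coordinate, take the function equal to that coordinate of $a^i_k$ on cell $(i,k)$, and zero on cells of other times. Apply the theorem to these $dK$ functions, and move each jump to a nearest integer. Each move affects one time only, and changes its imbalance by at most 1. The number of resulting arrays is at most $2\binom{nK+dK}{dK}\le2(e(n+1))^{dK}$.

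(ii) We maintain a partition of the cells into *pieces*. Each piece carries a value in $[-1,1]$, and the resulting real array has zero imbalance. Initially there is one piece, with value 0. A piece is *fractional* if its value is not $\pm1$. Its vector in $\mathbb R^{dK}$ has as $k$th component the sum of $a_k^i$ over its cells at time $k$.

Each round subdivides the fractional pieces and then *reduces*: while the vectors of the fractional pieces are linearly dependent, move their values along a dependence until one reaches $\pm1$. After reduction, linear independence implies

$$\#\{\text{fractional pieces with all their times in }J\}\le d|J|\quad\text{for every }J. \tag{9}$$

The subdivisions are made in three phases.

*Phase 1.* For $\lceil\log_2n\rceil$ rounds, halve the set of rows in each fractional piece. No cuts are created, and the remaining fractional pieces are single rows.

*Phase 2.* In one round, cut each fractional row $i$ at the times $k\equiv i \pmod n$. This creates at most one cut per time, and leaves intervals of length at most $\min(n,K)$.

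*Phase 3.* In each round, cut every fractional interval of length $h\ge2$ into two parts of length at most $3h/4$. The permitted cut times form an interval inside the piece, of size $h-2\lceil h/4\rceil+1\ge h/4$.

If the permitted times of a piece lie in an interval $J$, then the piece lies in the concentric interval of size $9|J|$. By (9) there are at most $9d|J|$ such pieces. This verifies Hall's condition with capacity $9d$, since any union of permitted sets decomposes into maximal intervals. The cuts can therefore be chosen with at most $9d$ at each time. Make this choice by a fixed matching algorithm that sees only the list of fractional pieces.

After $\lceil\log_{4/3}\min(n,K)\rceil$ such rounds the fractional pieces are single cells, at most $d$ at each time. Rounding them to nearest signs gives $b_k\le d$.

Finally, each round treats at most $2dK$ pieces. The array is determined by recording, in each round and in the final rounding, whether each piece became $+1$, became $-1$, or stayed fractional. There are $O(\log2n)$ rounds, which gives the count. ∎

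### C. Proof of Theorem 3.1

Given $n$ pairs, let $a^i_k$ be the output of the first plan in pair $i$ minus that of the second. Take $\sigma$ from Lemma 4.2. The first child uses the state of the first plan when $\sigma_k^i=1$, and that of the second plan otherwise. The second child does the opposite.

These sequences must be repaired at the cuts. Let $W_i$ be the union of $\{k,\dots,k+\ell-1\}\cap[1,K]$ over the cuts $(i,k)$, and let $[k_1,k_2]$ be a maximal interval of $W_i$. If $k_2<K$, it has at least $\ell$ elements. By (A2), the states of each child at times $k_1-1$ and $k_2$ can then be joined by transitions of positive probability. If $k_2=K$, use any continuation from time $k_1-1$. Fix these choices deterministically.

The children are now plans. At each time $k\notin W_i$ they make the same two transitions as their parents. Put $w=\sum_i|W_i|$, which is at most $\ell$ times the number of cuts.

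By (A1), the nominal probability is multiplied by at least $q^{2w}$. The parents can be recovered from the children, the array $\sigma$, and their own transitions at the times in $W_i$. Each state has at most $1/q$ successors, so Lemma 4.1 shows that the loss is at most

$$\log\#\{\text{arrays used}\}+4w_{\max}\log\tfrac1q, \tag{10}$$

where $w_{\max}$ bounds $w$. For either child,

$$\big\|Y_k^{(m)}-\tfrac12Y_k^{(2m)}\big\|_\infty\le\tfrac12b_k+\#\{i:k\in W_i\}. \tag{11}$$

*Part (i).* Use Lemma 4.2 (i). The sum of (11) over $k$ is at most $(\ell+\frac12)dK$, so (7) gives

$$\sum_k\big\|Y^{(1)}_k-Y_k^{(M)}/M\big\|_\infty\le(2\ell+1)dK.$$

The loss (10) is at most $dK(\log n+1+2\log2+4\ell\log\frac1q)$. Substitution in (8) gives the stated divergence bound for every $M$. As $M\to\infty$, $Y^{(M)}/M\to y$ in probability. The set of joint plans is finite, so any limit point of $Q_1$ has the required properties.

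*Part (ii).* Use Lemma 4.2 (ii), with $M$ the least power of two exceeding $N\log(4dKN)$. Repeat Step 1 until $\max_k\|Y^{(M)}_k/M-y_k\|_\infty\le1$. By Hoeffding's inequality, an attempt fails with probability at most $2dKe^{-2M/N}\le1/(2N)$.

For any pmfs $Q,P$ and event $E$, splitting the divergence over $E$ and its complement gives

$$D\big(Q(\cdot\mid E)\,\|\,P\big)\le\frac{D(Q\|P)+\log2}{Q(E)}.$$

Since $\mathcal D\le NK\log\frac1q$, the first term of (8) is now at most $\mathcal D+K\log\frac1q+2$. The result follows from (7), (8), (10) and (11), using $\log(2\min(2^jN,K))\le L+j\log2$. ∎

### D. Proof of Theorem 3.3

The repairs just used change the output. For thermostats we can instead preserve the sum $s=u+u'$ of each pair.

Let $t_1<\dots<t_\nu$ be the times at which $u$ and $u'$ differ, and put $t_{\nu+1}=K+1$. Given $s$, the pair is described by the *difference walk*

$$Z_0=0,\qquad Z_j=\sum_{l\le j}(u_{t_l}-u'_{t_l}),$$

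whose steps are $\pm1$.

**Lemma 4.3:** Under $p^\circ\times p^\circ$, the conditional pmf of $Z$ given $s$ is proportional to

$$\prod_{j=1}^\nu\Psi_j(|Z_j|)\,\omega_j(Z_{j-1},Z_j,Z_{j+1}). \tag{12}$$

The function $\Psi_j$ is non-increasing on the non-negative integers with the parity of $j$, and vanishes above $S$. The function $\omega_j$ is even, with values in $[q^4,1]$, and $\omega_\nu$ has no third argument.

*Proof* For $t_j\le k<t_{j+1}$, the sum $c_k+c_k'$ is fixed by $s$, and $c_k-c_k'=Z_j$. Let $\Psi_j$ collect, for both plans, the factors $\psi_k$ at these times and the factors $w_k$ with $t_j+1<k<t_{j+1}$. In the latter the two plans have the same modes. So $\Psi_j$ is a product of terms $f(c)f(c')$ with $f$ log-concave and $c+c'$ fixed, and it does not decrease when $|Z_j|$ decreases.

Let $\omega_j$ collect the at most four factors $w_k$ with $k\in\{t_j+1,t_{j+1}\}$ and $k\le K$. Negating $Z$ exchanges the two plans, so $\omega_j$ is even. The remaining factors do not depend on $Z$. ∎

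The *imbalance* of a collection of walks at time $k$ is now the sum, over pairs, of their increments at that time.

**Lemma 4.4:** Suppose that for each pair there is a real sequence $F$ with $F_0=0$, $|F_j-F_{j-1}|\le1$ and $|F_j|\le|Z_j|$, and that these sequences have zero imbalance at all times. Then there are $\pm1$ walks $\widetilde Z$, with all imbalances in $\{0,\pm1\}$, such that $|\widetilde Z_j|\le|Z_j|$, and $\widetilde Z_j=F_j$ whenever $|F_j|=|Z_j|$.

*Proof* Consider the variables $(1+F_j-F_{j-1})/2\in[0,1]$. The prefixes within each pair form a laminar family, as do the sets of variables with a common time. The incidence matrix of a union of two laminar families is totally unimodular [20, Thm. 41.11]. Hence the variables can be rounded to $\{0,1\}$ so that each of these sums moves to its floor or ceiling.

A prefix sum equals $(j+F_j)/2$, which lies between the integers $(j\pm|Z_j|)/2$. A sum over one time equals half its number of terms. The claims follow. ∎

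**A splitting rule.** List the indices $j\ge1$ of all pairs, one pair after another, at positions $1,\dots,V$, where $V\le nK$. For $z$ on the unit sphere in $\mathbb R^{K+1}$, put $\theta_a=V(z_1^2+\dots+z_a^2)$ for $0\le a\le K+1$, and

$$h_z(v)=\sum_{a=1}^{K+1}\operatorname{sign}(z_a)\,\big[\min(v-\theta_{a-1},\,\theta_a-v)\big]_+ .$$

This function is 1-Lipschitz in $v$, and continuous and odd in $z$. For the index $j$ at position $v$, define

$$F_j=\tfrac12\big(|Z_j+h_z(v)|-|Z_j-h_z(v)|\big).$$

Then $|F_j|=\min(|Z_j|,|h_z(v)|)$. Also $|F_j-F_{j-1}|\le1$, because the displayed expression is 1-Lipschitz in the maximum norm of its two arguments.

The imbalance of $F$ is a continuous odd map from the sphere to $\mathbb R^K$. By the Borsuk–Ulam theorem it has a zero. Fix one for each input, and apply Lemma 4.4.

Call an index *exceptional* if its position lies in $[\lfloor\theta_a\rfloor-S,\lfloor\theta_a\rfloor+S+1]$ for some $a$. There are at most $E=(2S+2)(K+2)$ of these. At any other index, and at its neighbors in the same pair, $\widetilde Z$ equals $Z$ times the common sign of $h_z$. By (12), the nominal probability is multiplied by at least $q^{4E}$.

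The input can be recovered from the output, the signs of the $z_a$, the integers $\lfloor\theta_a\rfloor$, and the original increments at exceptional indices. So there are at most $2^{K+1+E}\binom{nK+K}{K}$ preimages, and the rule has loss

$$\mathcal L(n)=K\log n+CSK\log\tfrac2q .$$

Prop. A.2 gives another rule, which also preserves pair sums and has imbalances in $\{0,\pm1\}$, with loss $\frac12K\log n+C_{S,q}K$.

**Completion of the proof.** Using the better of the two rules, (8) gives $D(Q_1\|P^\circ)\le\mathcal D+\Pi$. At each halving, $Y_k^{(m)}$ is the floor or ceiling of $Y_k^{(2m)}/2$. Because of the fair coin, its conditional mean is $Y_k^{(2m)}/2$.

It follows that $Y_k^{(1)}$ is an unbiased rounding of $Y_k^{(M)}/M$ to its floor or ceiling. For each integer $x$,

$$\mathsf P\{Y_k^{(1)}=x\}=\mathsf E\Big[\big(1-|x-Y_k^{(M)}/M|\big)_+\Big]\longrightarrow(1-|x-y_k|)_+$$

as $M\to\infty$. Any limit point of $Q_1$ is the required $Q$. Parts (i) and (ii) follow on choosing the $p_i$ optimal in (2), since $\operatorname{Var}_Q(Y_k)\le\frac14$. ∎

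### E. Example

Let $N$ be divisible by four, and consider thermostats with three temperature levels. Half of them start at the center, so that

$$c_k\in\{\lfloor k/2\rfloor,\lceil k/2\rceil\}.$$

The others start at an edge, so that

$$c_k\in\{\lfloor(k-1)/2\rfloor,\lceil(k-1)/2\rceil\}.$$

The nominal pmfs are uniform on plans. Then (A1)–(A3) hold with state $c_k$, $\ell=2$, $q=\frac12$ and $S=1$. Take $p_i=p_i^\circ$ and $r=y/N$. The vector $y$ is integer, and $\mathcal D=J^*=0$, $\lambda^*=0$.

**Proposition 4.5:** In this example the following hold for every $K$.

(i) If $\mathsf E_Q\|Y-y\|_1\le\epsilon K$, then $D(Q\|P^\circ)\ge\frac12K\log N-K\log(C(1+\epsilon))$.

(ii) For $0<\kappa\le\infty$, $\ J_N^*-J^*\ge\frac K{2N}\big(\log\min(\kappa,N)-C\big)$.

*Proof* Under $P^\circ$ the sums $Y_1+\dots+Y_k$, $1\le k\le K$, are independent. Each is a shifted binomial with parameters $(N/2,\frac12)$. Hence every value of $Y$ has probability at most $(2/N)^{K/2}$.

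It follows that $D(Q\|P^\circ)\ge\frac12K\log(N/2)-H_Q(Y)$. Comparison with the pmf proportional to $\exp(-\|x-y\|_1/(1+\epsilon))$ gives $H_Q(Y)\le K\log(C(1+\epsilon))$. This proves (i), and also (ii) for $\kappa=\infty$.

For finite $\kappa$, the Gibbs variational formula gives

$$NJ_N^*=-\log\mathsf E_{P^\circ}\big[e^{-\kappa\|Y-y\|^2/(2N)}\big]\ge\tfrac12K\log\tfrac N2-K\log\big(1+\sqrt{2\pi N/\kappa}\big).\qquad∎$$

For fixed $S$ and $q$, the worst-case gap in Theorem 3.3 (ii) is therefore $\frac K{2N}(\log N+O(1))$ along multiples of four. The order $K\log N$ in Theorem 3.1 is also necessary, even if an error of $N^{0.49}$ per step is tolerated.

## V. Conclusions

Under (A1) and (A2), a mean field solution of an event triggered model can be realized by a finite heterogeneous population. Both the error and the additional cost are $O(\log N/N)$ per agent and per step, for any horizon. The construction accesses the mean field policies only through samples, so it can be applied to policies learned by the stochastic gradient method of [1]. Under (A3), only rounding to integers remains, and hysteresis does not change the leading term of the worst-case cost.

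Three questions remain open: whether the factor $L$ is needed in the uniform error bound, whether the bounds in Theorem 3.1 (i) can be attained in polynomial time, and whether the constant $\frac12$ holds under (A1) and (A2) alone.

## Appendix I: The Sharp Constant

The rule of Sec. IV-D pays $K\log n$ to record its cuts. Half of this is recovered by choosing among many balanced splits at random. The first lemma uses the change of variables behind the exact distribution of regression quantiles [21].

**Lemma A.1:** Let $a_1,\dots,a_\mu\in\mathbb Z^K$ be nonzero, and let $\beta$ be the number of index sets $B$ that give a basis of their span. Put $\Delta_B=\prod_{\gamma\in B}\|a_\gamma\|$. There is a random basis $B$ and a random $x\in[-1,1]^\mu$, with $\sum_\gamma x_\gamma a_\gamma=0$ and $x_\gamma=\sigma_\gamma\in\{\pm1\}$ off $B$, whose point probabilities satisfy

$$\mathsf P(B,\sigma)\le C^K2^{-\mu}\Delta_B\,\beta^{-1/2},\qquad\mathsf P(B)\le C^K\Delta_B^2\,\beta^{-1}. \tag{13}$$

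*Proof* Use coordinates in which the lattice generated by the $a_\gamma$ is $\mathbb Z^h$, with $h\le K$. The matrix $A_B$ of a basis then satisfies $1\le|\det A_B|\le\Delta_B$, because a sublattice of $\mathbb Z^K$ has covolume at least one in its span.

Let $\pi_\gamma>0$ be the fraction of bases that contain $\gamma$. Then $\sum\pi_\gamma=h$, and subadditivity of entropy gives $\log\beta\le\sum\pi_\gamma\log(e/\pi_\gamma)$. Hölder's inequality, with one factor for each basis, gives

$$\int\prod_\gamma f(\lambda\cdot a_\gamma)\,d\lambda\le\prod_\gamma\Big(\int f^{1/\pi_\gamma}\Big)^{\pi_\gamma}\le\prod_\gamma(C\pi_\gamma)^{\pi_\gamma/2}\le C^K\beta^{-1/2}. \tag{14}$$

This holds for $f=\operatorname{sech}$ with Lebesgue measure, since $|\det A_B|\ge1$. It also holds for $f=|\cos|$ with uniform probability on the torus, which each $A_B^{\intercal}$ preserves.

Let $G_\gamma$ be independent with density $\frac12\operatorname{sech}^2$. Maximize $\sum G_\gamma x_\gamma$ over $x\in[-1,1]^\mu$ subject to $\sum x_\gamma a_\gamma=0$. By linear programming duality there are an optimal basis $B$ and a multiplier $\lambda$ such that, with $\alpha_\gamma=\lambda\cdot a_\gamma$,

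$$G_\gamma=\alpha_\gamma\ \text{ on }B,\qquad\sigma_\gamma(G_\gamma-\alpha_\gamma)\ge0\ \text{ off }B.$$

For a fixed feasible $(B,\sigma)$, this has probability

$$|\det A_B|\int\prod_{\gamma\in B}\tfrac12\operatorname{sech}^2\alpha_\gamma\ \prod_{\gamma\notin B}\tfrac12e^{-\sigma_\gamma\alpha_\gamma}\operatorname{sech}\alpha_\gamma\,d\lambda .$$

Feasibility gives $-\sum_{\gamma\notin B}\sigma_\gamma\alpha_\gamma=\sum_{\gamma\in B}x_\gamma\alpha_\gamma$, and $e^{x_\gamma\alpha_\gamma}\operatorname{sech}\alpha_\gamma\le2$. The first bound in (13) now follows from (14).

Extend a feasible $\sigma$ by $+1$ on $B$. Then $\sum\sigma_\gamma a_\gamma$ lies in $A_B[0,2]^h$, which contains at most $3^h\Delta_B$ lattice points. By Fourier inversion and (14), each point arises from at most $2^\mu C^K\beta^{-1/2}$ sign vectors. Summing the first bound over feasible $\sigma$ gives the second. ∎

**Proposition A.2:** Under (A3) there is a splitting rule that preserves pair sums, has imbalances in $\{0,\pm1\}$, and has loss $\frac12K\log n+C_{S,q}K$.

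*Proof* In this proof, $c,\eta\in(0,1)$ and $C'$ depend only on $S$ and $q$.

**1. Auxiliary variables.** We extend the nominal pmf (12) in the manner of [22]. Write $\Psi_j$ as a non-negative combination of indicators $\mathbb I\{|Z_j|\le b_j\}$, with $0\le b_j\le S$ of the parity of $j$. This defines random *walls* $b_j$.

Put $\rho=q^4/2$. When $j<\nu$ and $Z_j=0$, write $\omega_j=\rho+(\omega_j-\rho)$, and call $j$ *marked* when the first term is selected.

Let $R$ be the conditional pmf of all walks and marks, given the pair sums and walls. Under $R$ the pairs are independent. Within the walls, the weight of a pair is a product of local factors in $[\rho,1]$.

The rule keeps the pair sums of its input and draws walls from their nominal conditional pmf. It then produces marked walks $\widetilde\zeta$ as described below. By the chain rule and data processing, it suffices to bound the divergence of the law of $\widetilde\zeta$ from $R$, for fixed sums and walls.

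**2. Blocks.** Cutting after each marked index divides the walks into *blocks*. Negating the walk on one block preserves $R$. Let $\xi$ be the marked configuration up to these signs, and let $\mu$ be its number of blocks.

Orient each block so that its first step is $+1$, and let $a_\gamma\in\{0,\pm1\}^K$ be its vector of increments. Then $\|a_\gamma\|^2$ is its length $|\gamma|$. Within a pair, put $e_j=\mathbf e_{t_j}-\mathbf e_{t_{j+1}}$, where $\mathbf e_k$ is the $k$th unit vector, $\mathbf e_{K+1}=0$, and $e_{\nu+1}=0$. Summation by parts gives

$$a_\gamma=\pm\sum_{j\in\gamma}Z_je_j. \tag{15}$$

Call $j$ *live* if $b_j>0$. All odd indices are live, and only live indices contribute to (15).

Draw $\xi$ according to $R$, and apply Lemma A.1 to its blocks. Multiply each oriented block by $x_\gamma$, and round by Lemma 4.4 in a fixed manner, keeping the marks. This is $\widetilde\zeta$. It respects the walls and has the required imbalances. Blocks outside $B$ only receive signs.

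**3. Local modifications.** For even $l$, clip each $Z_j$ to $[-|j-l|,|j-l|]$. The result is a walk within the walls that vanishes at $l$, and it differs from $Z$ only where $|j-l|<S$. A modification of $O(S)$ coordinates has boundedly many preimages, and changes the weight by a bounded factor. This has two consequences.

(a) Divide the indices of each pair into consecutive windows of length $2S+4$. Given everything outside a complete window, there is a mark before its last index with probability at least $\eta$.

(b) For live $j$, put $v_j=e_j$ if $j$ is odd, and $v_j=e_{j-1}+2e_j+e_{j+1}$ if $j$ is even. With probability at least $\eta$, $v_j$ is the vector of a block of length at most four.

To obtain (b) for odd $j$, clip and mark at $j\pm1$. For even $j$, clip and mark at $j\pm2$, set $(Z_{j-1},Z_j,Z_{j+1})=(1,2,1)$, and remove any mark at $j$. Values and marks outside their index ranges are ignored.

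**4. There are many bases.** Put $\tau=\det(I+\sum e_je_j^{\intercal})$, summing over the live indices of all pairs. Hadamard's inequality gives $\tau\le(1+2n)^K$. By the Cauchy–Binet formula, there are at most $\tau$ sets of live indices whose vectors $e_j$ are linearly independent.

For pair $i$, let $\Sigma_i=\frac14\sum a_\gamma a_\gamma^{\intercal}$, summing over its blocks of length at most four. These matrices are independent, and $0\preceq\Sigma_i\preceq I$ because the blocks have disjoint supports. For even $j$ we have $2e_j=v_j-v_{j-1}-v_{j+1}$, with $v_{\nu+1}=0$. So (b) gives $\sum_i\mathsf E[\Sigma_i]\succeq c\sum e_je_j^{\intercal}$.

For fixed $A\succeq I$, the inequalities $x/2\le\log(1+x)\le x$ on $[0,1]$ give

$$\mathsf E\log\det(A+\Sigma_i)\ge\log\det A+\tfrac12\operatorname{tr}\big(A^{-1}\mathsf E[\Sigma_i]\big)\ge\log\det\big(A+\tfrac12\mathsf E[\Sigma_i]\big).$$

Apply this to one pair at a time. Cauchy–Binet also gives $\det(I+\sum\Sigma_i)\le2^K\beta$. Hence

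$$\mathsf E[\log\beta]\ge\log\tau-C'K. \tag{16}$$

**5. The basis is short.** Let $\Lambda=\sum_{\gamma\in B}|\gamma|$. By (15) and multilinearity, we can choose one live index in each block of $B$ so that the vectors $e_j$ are independent. Call this set $T$, chosen as a function of $(\xi,B)$. Together with the marks it determines $B$, and $H(T)\le\log\tau$. By (13) and (16), the mutual information satisfies

$$I(T;\xi)\le\log\tau-H(B\mid\xi)\le C'K+2\,\mathsf E[\log\Delta_B]. \tag{17}$$

Now fix a deterministic set $T$ of at most $K$ indices. Let $\mathcal A$ be the event that they lie in distinct blocks, and let $\Lambda_T$ be the total length of those blocks. For $j\in T$, let $n_j^-$ and $n_j^+$ count the complete windows inside its block, to the left and right of its own window.

On $\mathcal A$ these windows are disjoint. By (a), the probability of $\mathcal A$ together with given values of the $n_j^\pm$ is at most $(1-\eta)^{\sum(n_j^-+n_j^+)}$. Also $\Lambda_T\le(2S+4)\sum_j(n_j^-+n_j^++3)$. Summing geometric series gives, for small $c$,

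$$\mathsf E\big[e^{c\Lambda_T}\mathbb I_{\mathcal A}\big]\le e^{C'K}.$$

The Donsker–Varadhan inequality, applied to the joint law of $(T,\xi)$ and the product of its marginals, yields $c\,\mathsf E[\Lambda]\le I(T;\xi)+C'K$. Moreover,

$$2\log\Delta_B=\sum_{\gamma\in B}\log|\gamma|\le\tfrac c2\Lambda+K\log\tfrac2c.$$

Combining these bounds with (17),

$$\mathsf E[\Lambda]+\mathsf E[\log\Delta_B]\le C'K. \tag{18}$$

**6. The loss.** Let $\zeta$ be $\xi$ with signs $\sigma$ off $B$ and $+1$ on $B$. Since $R(\zeta)=2^{-\mu}R(\xi)$, (13) gives

$$\mathsf P(\xi,B,\sigma)\le C^K\Delta_B\,\beta^{-1/2}R(\zeta).$$

Rounding changes at most $3\Lambda$ local factors, so $R(\widetilde\zeta)\ge\rho^{3\Lambda}R(\zeta)$. The triple $(\xi,B,\sigma)$ can be recovered from $\widetilde\zeta$, the set $T$, and the $\Lambda$ original increments on $B$. Therefore

$$H(\widetilde\zeta)\ge H(\xi,B,\sigma)-\log\tau-\mathsf E[\Lambda]\log2 .$$

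By (16) and (18), the divergence of the law of $\widetilde\zeta$ from $R$ is

$$-H(\widetilde\zeta)-\mathsf E[\log R(\widetilde\zeta)]\le\log\tau-\tfrac12\mathsf E[\log\beta]+C'K\le\tfrac12\log\tau+C'K.$$

The bound $\tau\le(1+2n)^K$ completes the proof. ∎

## References

[1] A. Bušić, S. Meyn, and N. Cammardella. Learning optimal policies in mean field models with Kullback-Leibler regularization. In *Proc. IEEE Conf. on Decision and Control*, 2023.

[2] N. Cammardella, A. Bušić, and S. Meyn. Kullback-Leibler-quadratic optimal control. *SIAM J. Control Optim.*, 2023. arXiv:2004.01798.

[3] J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.*, 1(3), 1976.

[4] D. Bertsekas, G. Lauer, N. Sandell, and T. Posbergh. Optimal short-term scheduling of large-scale power systems. *IEEE Trans. Automat. Control*, 28(1), 1983.

[5] R. Vujanic, P. Mohajerin Esfahani, P. Goulart, S. Mariéthoz, and M. Morari. A decomposition method for large scale MILPs, with performance guarantees and a power system application. *Automatica*, 67, 2016.

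[6] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. *SIAM J. Optim.*, 33(4), 2023.

[7] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 289, 1985.

[8] H. Guo, D. A. Spielman, and X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639, 2026.

[9] E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

[10] X. Zhang, Y. Hong, and W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. Preprint, 2025.

[11] L. Gurvits. On multivariate Newton-like inequalities. In *Advances in Combinatorial Mathematics*. Springer, 2009.

[12] P. Brändén, J. Leake, and I. Pak. Lower bounds for contingency tables via Lorentzian polynomials. *Israel J. Math.*, 253, 2023.

[13] P. Brändén and J. Huh. Lorentzian polynomials. *Ann. of Math.*, 192(3), 2020.

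[14] C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.*, 16, 1965.

[15] N. Alon and D. B. West. The Borsuk-Ulam theorem and bisection of necklaces. *Proc. Amer. Math. Soc.*, 98, 1986.

[16] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 7, 1986.

[17] P. Csikvári. Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems. *J. Eur. Math. Soc.*, 19, 2017.

[18] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 3, 1981.

[19] N. Alon and A. Graur. Efficient splitting of necklaces. In *Proc. ICALP*, 2021.

[20] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[21] R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46(1), 1978.

[22] R. G. Edwards and A. D. Sokal. Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 38, 1988.
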